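# Kernels below 2k for all minimum vertex covers of graphs with integer weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong crown reduction of Chlebík and Chlebíková turns a Weighted Vertex Cover instance with budget $k$ into a kernel of total weight at most $2k$, from which every minimum vertex cover can be recovered. This paper goes below that bound for positive integer weights. Let $\ell$ be the difference between $k$ and the optimum of the LP relaxation. We compute, in deterministic polynomial time, a kernel of total weight $O(\ell^4\log^4\ell)$ that is also of weight at most $2k-\Omega(k^{1/4}/\log k)$. The minimum covers of the input are partitioned into nonempty classes, one for each minimum cover of the kernel. Each class is described by 2-CNF formulas and can be listed with polynomial delay. If empty classes are allowed, the bounds improve to $O(\ell^3\log^3\ell)$ and $2k-\Omega(k^{1/3}/\log k)$. The coefficient 2 itself is not improved.

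*Keywords:* Vertex cover; Strong crown reductions; Enumeration kernels; König–Egerváry graphs

## 1. Introduction

We study preprocessing for the following problem.

*Parametrized All-Min-$w$-VC*

**Instance:** A graph $G=(V,E)$, positive integer weights $w$ given in binary, and an integer $k$.

**Task:** List all minimum weight vertex covers if their weight is at most $k$; otherwise report that it exceeds $k$.

Let $vc(G,w)$ be the minimum weight of a vertex cover and $VC(G,w)$ the set of minimum covers. Let $vc^*(G,w)$ be the optimum of the LP relaxation. We call $\ell=k-vc^*(G,w)$ the *gap* of the instance.

**Strong crown reductions:** Chlebík and Chlebíková [3, Theorems 6 and 11] strengthened the Nemhauser–Trotter theorem [16] to a kernel of weight at most $2k$ that retains all minimum covers. Their reduction deletes only vertices that belong to all minimum covers or to none. Among such reductions it is optimal, since a graph of $k$ disjoint edges has no such vertex.

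**Kernels for one solution:** For unweighted graphs, Lampis [13] and Lokshtanov et al. [14] obtained $2k-c\log k$ vertices for every constant $c$, by solving instances of small gap outright. Kratsch and Wahlström [12] gave a randomized kernel of size polynomial in $\ell$, through Almost 2-SAT. Koana and Kumabe [10] recently derandomized their method. Distinguishing small and large gaps then gives $2k-k^{\varepsilon}$ vertices for some $\varepsilon>0$. These reductions preserve the existence of a solution, but they discard minimum covers.

**Kernels for all solutions:** In a polynomial-delay enumeration kernel, as defined by Golovach et al. [6], every solution of the kernel is lifted to a nonempty set of solutions of the input. These sets form a partition, and each is listed with polynomial delay. Bougeret et al. [1] gave such a kernel with $2k$ vertices for all covers of size at most $k$. We know of no earlier bound $2k-\omega(1)$ for listing all minimum covers, even without weights, and of no such kernel of size polynomial in $\ell$.

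**Results:** Theorem 3 and Corollary 1 give both for integer weights. For a constant $r$, the kernel has weight
$$O\big((\ell+2)^r\log^r(\ell+2)\big)\qquad\text{and at most}\qquad 2k-\Omega(k^{1/r}/\log k).$$
We obtain $r=4$ for a polynomial-delay enumeration kernel. We obtain $r=3$ if a solution of the kernel may be assigned an empty class. Both algorithms are deterministic.

The proof first finds a small vertex set $W$ such that the minimum covers with a given intersection with $W$ are the solutions of one 2-CNF formula. It then selects a canonical solution for each intersection. All canonical solutions take exactly one end of nearly every edge of a fixed matching, and those edges can be eliminated.

The tools have the following origins. Representative edges go back to Lovász [15]. Their use together with cut covering and elimination is due to Kratsch and Wahlström [12]. Lemma 5 is a cut covering statement with two tensor factors, as used for acyclic digraphs by He, Li and Wahlström [8]. The deterministic matrices of Lemma 3 come from [2, 7, 11], in the form given in [10]. We prove the versions that we need.

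**Preliminaries:** For an unweighted graph, $\alpha(G)$ is the independence number and $MIS(G)$ is the set of maximum independent sets. A set *misses* an edge if it contains neither end, and *meets* it otherwise. A *perfect fractional $w$-matching* is a function $\lambda:E\to[0,\infty)$ with $\sum_{e\ni v}\lambda(e)=w(v)$ for all $v$.

Consider a bipartite graph with sides $A,B$. For $R\subseteq B$ put
$$d(R)=|R|-|N(R)|,\qquad \operatorname{def}(R)=\max_{R'\subseteq R}d(R').$$
We use three standard facts.

- A largest matching from $R$ into $A$ has $|R|-\operatorname{def}(R)$ edges.
- The maximum independent sets are the sets $R\cup(A\setminus N(R))$ in which $R$ maximizes $d$. Since $d$ is supermodular, there are a least and a greatest maximizer. Both are computable in polynomial time.
- Fix a maximum matching. By König's theorem, an independent set is maximum if and only if it meets every edge of the matching and contains every unmatched vertex.

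We call $R\subseteq B$ a *strong crown* if $d(R')<d(R)$ for every proper subset $R'$ of $R$. This is the notion of [3] read in the bipartite graph, with the empty set admitted. A least maximizer of $d$ is a strong crown.

From [3, Theorem 6 and Section 4.1] we use the following result. In polynomial time one can partition $V$ into $V_0^*,V_1^*,K$ with these properties:

- the minimum covers of $(G,w)$ are exactly the sets $V_1^*\cup C$ with $C\in VC(G[K],w)$;
- $vc^*(G,w)=w(V_1^*)+\frac12w(K)$;
- $(G[K],w)$ has a perfect fractional $w$-matching.

## 2. Reductions based on the LP gap

We first bound the weights in terms of the gap.

**Lemma 1.** *Let $(G,w)$ have $n$ vertices and a perfect fractional $w$-matching, and let $\ell=k-\frac12w(V)\ge0$. One can compute in polynomial time positive integer weights $\tilde w\le w$ such that, with the integer $\tilde k=\frac12\tilde w(V)+\ell$:*

*(i) $(G,\tilde w)$ has a perfect fractional $\tilde w$-matching, and $\tilde w(V)\le n^2(\ell+2)$;*

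*(ii) a cover $C$ has $w(C)\le k$ if and only if $\tilde w(C)\le\tilde k$, and in that case $w(C)-\tilde w(C)=k-\tilde k$.*

**Proof.** Compute a perfect fractional $w$-matching $\lambda$. Every cover $C$ satisfies
$$w(C)=\tfrac12w(V)+\sum_{e\subseteq C}\lambda(e).$$
Put $L=\lfloor\ell\rfloor+1$. From each $\lambda(e)\ge L+1$ subtract the integer that brings it into $[L,L+1)$. Call the result $\tilde\lambda$, and let $\tilde w(v)=\sum_{e\ni v}\tilde\lambda(e)$. Then (i) holds, and the displayed identity holds for $\tilde w$ and $\tilde\lambda$.

If either of $\sum_{e\subseteq C}\lambda(e)$ and $\sum_{e\subseteq C}\tilde\lambda(e)$ is at most $\ell$, then $C$ contains no changed edge. The two sums are then equal, which proves (ii). □

Next we find a large independent set by region growing. This method was applied to 2-CNF deletion by Klein et al. [9]; see also [5].

**Lemma 2.** *Let $G$ be an unweighted graph on $n$ vertices with a perfect fractional matching, and let $\ell=k-n/2\ge0$. In polynomial time one can either conclude that $vc(G)>k$, or find an independent set $A$ and a matching covering $A$ such that $n-2|A|=O(\ell\log(\ell+2))$.*

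**Proof.** Let $M$ be a maximum matching, and let $\mu(v)$ be the partner of $v$ in $M$. The perfect fractional matching gives Hall's condition for independent sets, so $\alpha(G)\le|M|$. Suppose that $vc(G)\le k$. Then $n-2|M|\le n-2\alpha(G)\le2\ell$. Moreover, a set $J\in MIS(G)$ misses at most
$$|M|-\alpha(G)+(n-2|M|)\le2\ell$$
edges of $M$.

Define a digraph on the matched vertices, with arcs $u\to\mu(u')$ and $u'\to\mu(u)$ for every edge $uu'\notin M$ between them. Give the edges of $M$ lengths $x_e\ge0$, and give each vertex $u$ the length $x_u$ of its edge. Let $\rho(u,v)$ be the least total length of the vertices of a path from $u$ to $v$, both ends included. By the symmetry of the arcs, $\rho(u,v)=\rho(\mu(v),\mu(u))$.

Minimize $\tau=\sum_ex_e$ subject to
$$\rho(v,\mu(v))+\rho(\mu(v),v)\ge1\quad\text{for all matched } v.$$
This linear program has a separation oracle by shortest paths. The indicator of the edges missed by $J$ is feasible, because membership in $J$ propagates along paths of length zero. We may therefore reject unless $n-2|M|\le2\ell$ and $\tau\le2\ell$.

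Put $c=\lceil8\ln(16\tau+2)\rceil$. We repeatedly remove edges of $M$ together with their ends, and always measure $\rho$ in the remaining digraph. Choose $v$ with $\rho(v,\mu(v))\ge\frac12$. For $0\le s<\frac14$ let
$$I_s=\{u:\rho(v,u)\le s\},\qquad X_s=\{u:\rho(v,u)-x_u\le s<\rho(v,u)\}.$$
Let $\phi(s)=\int_0^s|X_z|\,dz$. It is at most the total length of the vertices in $I_s\cup X_s$.

Some $s$ satisfies $|X_s|\le c\,\phi(s)$. Otherwise $|X_s|\ge1$ and $|X_s|>c\,\phi(s)$ throughout, so $\phi(\frac18)\ge\frac18$ and $\phi(\frac14)\ge e^{c/8}/8>2\tau$, which is impossible. Hence for some $s$, the number $|X_s|$ is at most $2c$ times the length of the $M$-edges meeting $I_s\cup X_s$. Only polynomially many pairs $(I_s,X_s)$ have to be tried. Add $I_s$ to $A$ and remove these edges. The edge of $v$ is among them.

If $u,u'\in I_s$ were adjacent, a path from $v$ to $u$ and a path from $\mu(u')$ to $\mu(v)$ would combine to give $\rho(v,\mu(v))\le2s<\frac12$. Thus $I_s$ is independent. If $u\in I_s$ has a neighbor $u'$ in the current graph, then $\mu(u')\in I_s\cup X_s$, so $u'$ is removed. It follows that $A$ stays independent.

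Each round removes at most $|X_s|$ edges that $I_s$ misses. In the end $|M|-|A|\le2c\tau$, and so $n-2|A|\le2\ell+4c\tau$. □

## 3. Strong crowns and null spaces

### 3.1. Matrices for bipartite graphs

Fix an integer $p$ and put $q=6p^2$. We consider bipartite graphs whose two sides, called *rows* and *columns*, are each numbered by distinct integers from $\{1,\dots,p\}$. In each application, $p$ is twice the number of vertices of the graph at hand.

Given $(q+3p)\times q$ matrices $\Lambda_{ij}$, the *matrix of the graph* has the block $\Lambda_{ij}$ for every edge $ij$ and zero blocks elsewhere. A null vector $f$ of this matrix has one block $f(j)$ of $q$ coordinates for each column vertex $j$. For a set $Y$ of column vertices, let $\mathcal N(Y)$ be the space of null vectors that vanish outside $Y$.

**Lemma 3** (following [10, 11])**.** *One can compute injective integer matrices $\Lambda_{ij}$ in time polynomial in $p$ such that, for every graph and every $Y$,*
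$$q\operatorname{def}(Y)-q/2\;\le\;\dim\mathcal N(Y)\;\le\;q\operatorname{def}(Y).\tag{1}$$
*The same holds over $\mathbb Q(t)$ if any of the blocks are multiplied by an indeterminate $t$.*

**Proof.** Let $h=p(q+p)+1$, and identify $\mathbb Q^q$ with the polynomials $F$ of degree less than $q$. Let $\Lambda_{ij}$ map $F$ to the first $q+3p$ Taylor coefficients of $(X-j)^hF$ at the point $-i$.

We claim that $\mathcal N(Y)=0$ whenever $Y$ can be matched into the rows. Otherwise take a nonzero null vector, supported on exactly $s\le p$ vertices of $Y$. It gives $s$ nonzero polynomials $P_j=(X-j)^hF_j$, which span a space of some dimension $\sigma\le s$.

The Wronskian of a basis of this space is nonzero and has degree at most $\sigma(h+q)$. If a nonzero member of the space vanishes to order $z$ at a point, the Wronskian vanishes there to order at least $z-\sigma$. The points $j$ therefore give $s(h-\sigma)\le\sigma(h+q)$. If $\sigma<s$, this implies $h\le\sigma(q+\sigma+1)<h$. Thus the $P_j$ are linearly independent.

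Now take the $s$ rows matched to the support. For each such row $i$, the sum of the $P_j$ adjacent to $i$ is nonzero and vanishes to order at least $q+3p$ at $-i$. Hence
$$s(h-s)+s(q+3p-s)\le s(h+q),$$
that is, $3p\le2s$. This contradiction proves the claim. Applied to a single edge, the claim shows that $\Lambda_{ij}$ is injective.

Let $\nu=|Y|-\operatorname{def}(Y)$. By the claim, the columns of $Y$ have rank at least $q\nu$. By König's theorem, their nonzero blocks are covered by $\nu$ block rows and block columns. So the rank is at most $(q+3p)\nu\le q\nu+q/2$, and (1) follows. Over $\mathbb Q(t)$ the upper bound on the rank is unchanged, and the lower bound follows by setting $t=1$. □

### 3.2. Representative edges

Let $A$ be an independent set of $G$ covered by a matching, and put $B=V\setminus A$ and $m=|B|-|A|$. Let $\Gamma$ be the bipartite graph of the edges between $A$ and $B$. The next lemma is the representative pairs argument of [12], with the greedy selection of [10].

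**Lemma 4.** *One can compute in polynomial time a set $E_0$ of at most $4m^2$ edges of $G[B]$ with the following properties.*

*(i) A strong crown $R\subseteq B$ of $\Gamma$ that contains no edge of $E_0$ is independent in $G$.*

*(ii) The graph $G_0=\Gamma+E_0$ satisfies $\alpha(G_0)=\alpha(G)$. From any member of $MIS(G_0)$, a member of $MIS(G)$ can be computed in polynomial time.*

**Proof.** Use $A$ as rows and $B$ as columns. Since $\operatorname{def}(B)=m$, the space $\mathcal F=\mathcal N(B)$ has dimension at most $qm$. For an edge $e=bb'$ of $G[B]$, let $\mathcal T_e$ be spanned by the bilinear forms
$$(f,\tilde f)\mapsto f(b)_i\,\tilde f(b')_j$$
on $\mathcal F\times\mathcal F$. Scan the edges once. Put $e$ into $E_0$ if $\mathcal T_e$ raises the dimension of the sum of the previously chosen spaces by at least $q^2/4$. At most $4m^2$ edges are chosen.

(i) Suppose that $R$ contains an edge $e=bb'$ of $G$. Since $\operatorname{def}(R-b)<\operatorname{def}(R)$, inequality (1) shows that $f\mapsto f(b)$ has rank at least $q/2$ on $\mathcal N(R)$. The same is true for $b'$. So the restriction of $\mathcal T_e$ to $\mathcal N(R)\times\mathcal N(R)$ has dimension at least $q^2/4$. All chosen spaces restrict to zero, because every edge of $E_0$ has an end outside $R$. Hence $e$ would have been chosen, a contradiction.

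(ii) Let $J\in MIS(G_0)$, and let $R$ be the least maximizer of $d$ among the subsets of $J\cap B$. By (i), the set $R\cup(A\setminus N(R))$ is independent in $G$. Its size is $|A|+d(R)\ge|A|+d(J\cap B)\ge|J|$. As $G_0$ is a spanning subgraph of $G$, this proves (ii). □

### 3.3. Matching edges missed by extreme solutions

For a subspace $\mathcal L\subseteq\mathbb Q(t)^N$, let $\mathcal L^0$ be the set of values $y(0)$ of those $y\in\mathcal L$ that have no pole at $0$. It is a rational vector space of the same dimension as $\mathcal L$, and it can be computed in polynomial time from polynomial generators of $\mathcal L$.

To see this, write $\mathcal L=\ker P$ for a polynomial matrix $P$ of rank $\varrho$. Take the Smith form of $P$ over the ring of rational functions without a pole at $0$. Its nonzero entries are $\varrho$ powers of $t$, with exponents at most $\varrho\deg P$. Hence $\dim\mathcal L^0=N-\varrho$. For any $h>\varrho\deg P$, the space $\mathcal L^0$ consists of the constant terms of the solutions of $Py\equiv0\pmod{t^h}$. This is a rational linear system of polynomial size.

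**Lemma 5.** *Let $\Delta$ be a bipartite graph with sides $A_0\cup T$ and $B_0\cup S$, where the four sets are disjoint. Let $\mu$ be a perfect matching between $A_0$ and $B_0$. One can compute in polynomial time a set $Z\subseteq\mu$ with $|Z|\le4|S||T|$ and the following property. For all $S'\subseteq S$ and $T'\subseteq T$, the maximum independent set of $\Delta[A_0\cup B_0\cup S'\cup T']$ whose part in $B_0\cup S$ is least meets every edge of $\mu\setminus Z$.*

*The statement also holds with "greatest" in place of "least".*

**Proof.** The last sentence follows by exchanging the sides. We construct two null spaces.

Let $\mathcal F$ be the null space with rows $A_0$ and columns $B_0\cup S$. For each $a\in A_0$ reserve a further row number $\hat a$, and put
$$f'(a)=\sum_{b\in N(a)}\Lambda_{\hat ab}\,f(b).$$

Let $\mathcal G$ be the null space over $\mathbb Q(t)$ with rows $B_0$ and columns $A_0\cup T$, where the blocks of all edges outside $\mu$ are multiplied by $t$. Its equations are
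$$\Lambda_{b\,\mu(b)}\,g(\mu(b))=-t\sum_{u\in N(b)\setminus\{\mu(b)\}}\Lambda_{bu}\,g(u),\qquad b\in B_0.\tag{2}$$

By (1), $\dim\mathcal F\le q|S|$ and $\dim\mathcal G\le q|T|$. Let $\mathcal L$ be the $\mathbb Q(t)$-span of the vectors
$$y_{f,g}=\big(f'(u)\otimes g(u)\big)_{u\in A_0},\qquad f\in\mathcal F,\ g\in\mathcal G.$$
Then $\dim\mathcal L^0\le q^2|S||T|$. Put the matching edge at $a\in A_0$ into $Z$ if the vectors of $\mathcal L^0$ supported on the block $a$ form a space of dimension at least $q^2/4$. These spaces are independent for different $a$, so $|Z|\le4|S||T|$.

Fix $S'$ and $T'$, and let $J$ be the set in the statement. Write $J=L\cup R$ with $L\subseteq A_0\cup T'$ and $R\subseteq B_0\cup S'$. Suppose that $J$ misses the matching edge at $a$. Then $a\in N(R)$. We show in three steps that this edge is in $Z$.

(a) The set $R$ is a strong crown of the induced graph. It remains one when the rows $T'$ are deleted, since this raises $d(R)$ at least as much as it raises $d$ on any subset of $R$. Now add a row $\hat a$ with the same neighbors as $a$. This lowers $d(R)$ by one, and hence lowers $\operatorname{def}(R)$. By (1), the map $f\mapsto f'(a)$ has rank at least $q/2$ on the vectors $f\in\mathcal F$ supported on $R$. For such $f$ we also have $f'(u)=0$ for every $u\in L\cap A_0$, because $u$ has no neighbor in $R$.

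(b) Put $Y_0=\mu(R\cap B_0)$ and $Y=L\cup Y_0$. The sets $L$ and $Y_0$ are disjoint, and $a\notin Y$. By König's theorem, $B_0\setminus R$ can be matched into $L$. Also $\mu$ matches $R\cap B_0$ into $Y_0$. Thus all rows $B_0$ can be matched into $Y$, and therefore $\operatorname{def}(Y+a)=\operatorname{def}(Y)+1$. By (1), the values $g(a)$ of the vectors $g\in\mathcal G$ supported on $Y+a$ form a space $\mathcal V$ of dimension at least $q/2$.

(c) Take such a $g$ for which $g(a)$ has no pole at $0$. We claim that $g(u)$ vanishes at $t=0$ for every $u\in Y_0$. This is clear if $g$ is zero on $Y_0+a$. Otherwise let $\omega$ be the least order at $t=0$ of a coordinate of $g$ on $Y_0+a$.

A vertex $b\in R\cap B_0$ has no neighbor in $L$, so the right side of (2) has order greater than $\omega$. The constant matrix $\Lambda_{b\,\mu(b)}$ is injective, so $g(\mu(b))$ also has order greater than $\omega$. Hence $\omega$ is attained at $a$. It follows that $\omega\ge0$, which proves the claim.

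For $f$ as in (a) and $g$ as in (c), consider the blocks of $y_{f,g}$:

- on $L\cap A_0$ they are zero, by (a);
- outside $Y+a$ they are zero, by the support of $g$;
- on $Y_0$ they vanish at $t=0$, by (c).

So $y_{f,g}$ has no pole at $0$, and $y_{f,g}(0)$ is supported on the block $a$. Its value there is $f'(a)\otimes z$, where $z$ can be any element of $\mathcal V^0$. These tensors span a space of dimension at least $q^2/4$. The edge at $a$ is therefore in $Z$. □

## 4. Decomposition of the set of all solutions

Keep $G,A,B,m,\Gamma,E_0,G_0$ as in Section 3.2. Let $\mu$ consist of the $|A|$ matching edges that cover $A$, and let $U$ be the set of the $m$ vertices of $B$ not covered by $\mu$. Let $W$ be the set of ends of the edges in $E_0$, so that $|W|\le8m^2$.

The *trace* of a vertex set is its intersection with $W$. For $P\subseteq W$ put $\Gamma_P=\Gamma-(W\setminus P)$. Note that $MIS(G)\subseteq MIS(G_0)$ by Lemma 4.

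**Theorem 1.** *Let $P$ be the trace of a member of $MIS(G_0)$. Then every independent set of $\Gamma_P$ is independent in $G_0$, and $\alpha(\Gamma_P)=\alpha(G)$. Moreover, one can compute in polynomial time a 2-CNF formula $\Phi_P$ whose solutions are exactly the members of $MIS(G)$ with trace $P$.*

**Proof.** The set $P$ contains no edge of $E_0$, so every edge of $E_0$ has an end in $W\setminus P$. This gives the first assertion and $\alpha(\Gamma_P)\le\alpha(G_0)=\alpha(G)$. The given member of $MIS(G_0)$ is independent in $\Gamma_P$, so equality holds.

Take a maximum matching of $\Gamma_P$. Let $\Phi_P$ say that the chosen set is independent in $G$, has trace $P$, meets every edge of this matching, and contains every unmatched vertex of $\Gamma_P$. Each condition is a conjunction of clauses with at most two literals. By König's theorem, the solutions are exactly the independent sets of $G$ with trace $P$ and size $\alpha(\Gamma_P)$. □

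**Remark 1.** In particular, deleting $C\cap W$ from $G$ leaves a König–Egerváry graph for every minimum cover $C$. One small set $W$ serves for all minimum covers at once.

**Definition 1.** Call $P$ *realizable* if it is the trace of a member of $MIS(G)$. For $P$ as in Theorem 1, let $J^P$ be the member of $MIS(\Gamma_P)$ whose part in $B$ is greatest. For realizable $P$, let $J_P$ be the member of $MIS(\Gamma_P)$ whose part in $B$ is least among those containing $P$.

Both sets can be computed in polynomial time from $P$. For $J_P$, apply the preliminaries to $\Gamma_P-N(P)$.

**Lemma 6.** *One can compute in polynomial time sets $Z_3,Z_4\subseteq\mu$ with $|Z_r|=O(m^r)$ such that, for every realizable $P$:*

*(i) $J^P\in MIS(G_0)$ has trace $P$ and meets every edge of $\mu\setminus Z_3$;*

*(ii) $J_P\in MIS(G)$ has trace $P$ and meets every edge of $\mu\setminus Z_4$.*

**Proof.** Fix $J\in MIS(G)$ with trace $P$. By Theorem 1, $J\in MIS(\Gamma_P)$. Hence
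$$P\subseteq J_P\cap B\subseteq J\cap B\subseteq J^P\cap B.$$
So both sets have trace $P$ and size $\alpha(G)$. The set $J^P$ is independent in $G_0$ by Theorem 1. The set $J_P$ is independent in $G$, because its part in $B$ lies in $J$. It remains to construct $Z_3$ and $Z_4$, independently of $P$.

(i) Attach two new pendant vertices to every vertex of $W$ in $\Gamma$, and let $T$ be the set of these pendant vertices. Apply the "greatest" form of Lemma 5 with $A_0=A$, $B_0=B\setminus U$ and $S=U$. This gives $Z_3$ with $|Z_3|\le4\cdot m\cdot16m^2$.

Choose $S'=U$, and let $T'$ consist of the pendant vertices at $W\setminus P$. The maximum independent sets of the induced graph are exactly the unions of $T'$ with members of $MIS(\Gamma_P)$. The one with greatest part in $B$ is $T'\cup J^P$, which proves (i).

(ii) Add also, for every $b\in W$, a copy of $b$ adjacent to $N(b)\cap A$. Let $S$ consist of $U$ and these copies. The "least" form of Lemma 5 gives $Z_4$ with $|Z_4|\le4(m+8m^2)\cdot16m^2$.

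Take $T'$ as before, and let $S'$ consist of $U$ and the copies of the vertices of $P$. An independent set of the induced graph has size at most $\alpha(\Gamma_P)+|T'|+|P|$. The set $J$, together with $T'$ and the copies, attains this size. So every maximum independent set consists of $T'$, all the copies, and a member of $MIS(\Gamma_P)$. By maximality that member contains $P$. Conversely, every member of $MIS(\Gamma_P)$ containing $P$ arises in this way. The least one is $J_P$, which proves (ii). □

We now eliminate matching edges that the canonical solutions always meet. The operation is resolution, and it corresponds to bypassing a vertex in [12].

**Lemma 7.** *Let $H$ be $G$ or $G_0$, let $Q\subseteq\mu$, and let $V_Q$ be the set of vertices not covered by $Q$. Call $I\subseteq V_Q$* extendable *if $I=J\cap V_Q$ for an independent set $J$ of $H$ that meets every edge of $Q$. One can compute in polynomial time a graph $H'$ on a subset of $V_Q$ whose independent sets are exactly the extendable sets.*

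*If some member of $MIS(H)$ meets every edge of $Q$, then $\alpha(H')=\alpha(H)-|Q|$. In that case $MIS(H')$ consists of the restrictions of all such members.*

**Proof.** The extensions of a given $I$ are the solutions of a 2-CNF formula, so extendability can be tested in polynomial time. The empty set is extended by the ends of $Q$ in $A$. Subsets of extendable sets are extendable.

Suppose that $I-v_1$, $I-v_2$ and $I-v_3$ are extendable for three distinct vertices of $I$. The vertexwise majority of three such extensions is independent, meets every edge of $Q$, and restricts to $I$. By induction, $I$ is extendable whenever all its subsets of size at most two are. Take the extendable singletons as the vertices of $H'$, and the non-extendable pairs of them as its edges.

Every extension of $I$ has exactly $|I|+|Q|$ vertices, which gives the last two assertions. □

The results of this section combine as follows.

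**Theorem 2.** *Let $G$ be a graph on $n$ vertices, given with an independent set $A$ covered by a matching. Let $m=n-2|A|$ and $r\in\{3,4\}$. One can compute in polynomial time a graph $G'$ with $n'\le n$ vertices and an integer $\kappa\ge(n-n')/2$ such that:*

*(i) $n'=O(m^r)$ and $vc(G)=vc(G')+\kappa$;*

*(ii) from each $I\in MIS(G')$ one can compute in polynomial time a member of $MIS(G)$ and a list of 2-CNF formulas, and the solution sets of all formulas in all lists are pairwise disjoint with union $MIS(G)$;*

*(iii) for $r=4$, every list contains a satisfiable formula.*

**Proof.** Let $Q=\{e_1,\dots,e_s\}$ be the set of edges of $\mu\setminus Z_r$ that are disjoint from $W$. Apply Lemma 7 to $H=G$ if $r=4$, and to $H=G_0$ if $r=3$. Call the result $G'$. Then
$$n'\le m+2|W|+2|Z_r|=O(m^r).$$
By Lemma 6, some member of $MIS(H)$ meets every edge of $Q$, so $\alpha(G')=\alpha(G)-s$. Thus (i) holds with $\kappa=n-n'-s$. Since $n-n'\ge2s$, we have $\kappa\ge(n-n')/2$.

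Let $I\in MIS(G')$ and $P=I\cap W$. An extension of $I$ is found by 2-SAT. It belongs to $MIS(H)$ and has trace $P$, since $W\subseteq V_Q$. For $r=4$ it is a member of $MIS(G)$. For $r=3$ it yields one by Lemma 4(ii).

*The case $r=3$.* The list of $I$ consists of $\Phi_P$ if $I=J^P\cap V_Q$, and is empty otherwise. By Lemma 6(i), for every realizable $P$ the set $J^P\cap V_Q$ is a member of $MIS(G')$ with trace $P$. So $\Phi_P$ occurs in exactly one list. If $P$ is not realizable, $\Phi_P$ has no solutions. Now (ii) follows from Theorem 1.

*The case $r=4$.* Here $P$ is realizable. The list of $I$ always contains the formula describing the extensions of $I$, which is satisfiable. Over all $I$, these formulas partition the members of $MIS(G)$ that meet every edge of $Q$.

If $I=J_P\cap V_Q$, the list also contains, for $i=1,\dots,s$, the 2-CNF formula
$$\Phi_P\ \wedge\ (\text{the set misses }e_i)\ \wedge\ \bigwedge_{j<i}(\text{the set meets }e_j).$$
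By Lemma 6(ii), exactly one $I$ receives these formulas for each realizable $P$. They partition the remaining members of $MIS(G)$ according to their trace and their first missed edge of $Q$. □

## 5. Parametrized complexity and all minimum vertex covers

We return to weighted graphs and state the main result.

**Theorem 3.** *Let $r\in\{3,4\}$. There is a deterministic polynomial time algorithm for instances $(G,w,k)$ with positive integer weights given in binary. It either correctly reports that $vc(G,w)>k$, or computes a graph $G'=(V',E')$, positive integer weights $w'$ and an integer $k'\ge0$. In the second case $\ell=k-vc^*(G,w)\ge0$, and:*

*(i) $vc(G,w)\le k$ if and only if $vc(G',w')\le k'$, where $k'\le\min\{k,\ \frac12w'(V')+\ell\}$;*

*(ii) for an absolute constant $c$,*
$$|V'|\le w'(V')\le\min\big\{2k-2\ell,\ c\,(\ell+2)^r\log^r(\ell+2)\big\}.$$

*Moreover, assuming $vc(G,w)\le k$:*

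*(iii) from the input and any $C'\in VC(G',w')$ one can compute in polynomial time a member of $VC(G,w)$ and a list of 2-CNF formulas, and the solution sets of all formulas in all lists are pairwise disjoint with union $VC(G,w)$;*

*(iv) for $r=4$, every list contains a satisfiable formula.*

**Proof.** Reject if $\ell<0$. Otherwise pass to $(G[K],w)$ and the budget $k-w(V_1^*)$, as in the preliminaries. The gap is unchanged, and $w(K)\le2k-2\ell$. Apply Lemma 1 to obtain $\tilde w$ and $\tilde k\le k$. It preserves the answer and, for a yes-instance, the set of minimum covers.

If $\ell\ge|K|$, then $\tilde w(K)\le(\ell+2)^3$, and we output $(G[K],\tilde w,\tilde k)$. The list of $C'$ is one formula of unit clauses, describing $V_1^*\cup C'$.

Otherwise $\tilde w(K)$ is polynomial in $|K|$. Replace every vertex $v\in K$ by $\tilde w(v)$ pairwise nonadjacent copies, and every edge by a complete bipartite graph. The resulting unweighted graph has $n=\tilde w(K)$ vertices. It has a perfect fractional matching, obtained by spreading the value of each edge evenly over its copies. Also $\tilde k=n/2+\ell$. A maximum independent set contains all copies of a vertex or none of them. So these sets correspond bijectively to the minimum covers of $(G[K],\tilde w)$.

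Lemma 2 either rejects or gives $m=O(\ell\log(\ell+2))$. Apply Theorem 2, and output $G'$ with unit weights and $k'=\tilde k-\kappa$, rejecting if $k'<0$. Then (i) and (ii) follow from $n'\le n\le2k-2\ell$, $n'=O(m^r)$ and $\kappa\ge(n-n')/2$.

To translate the formulas of Theorem 2, identify the variables of the copies of each vertex and negate all variables. Then add unit clauses that include $V_1^*$ and exclude $V_0^*$. This gives (iii) and (iv). □

**Corollary 1.** *For integer weights and all sufficiently large $k$, the kernel of Theorem 3 has total weight at most $2k-\Omega(k^{1/r}/\log k)$. For $r=4$ it is a polynomial-delay enumeration kernel for Parametrized All-Min-$w$-VC.*

**Proof.** Choose $0<\varepsilon\le1$ with $c\,\varepsilon^r\le1$. If $\ell+2\le\varepsilon k^{1/r}/\log k$, the second bound in (ii) is at most $k$. Otherwise the first is at most $2k-2\varepsilon k^{1/r}/\log k+4$.

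The solutions of a 2-CNF formula are listed with polynomial delay by fixing the variables in order and testing satisfiability at each step. Each list has polynomial length, and for $r=4$ it yields at least one solution. □

**Corollary 2.** *Assume integer weights and $vc(G,w)\le k$. The vertices lying in all minimum covers, and those lying in none, can be computed with polynomial time per minimum cover of the kernel.*

**Proof.** For each formula and each vertex, test by 2-SAT whether the vertex can be included and whether it can be excluded. □

For $\ell=0$ we have $m=0$ and the kernel is empty. Corollary 2 then gives the corresponding result of [3] for König–Egerváry graphs with integer weights.

**Remark 2.** Unless P = NP, a size bound in terms of $\ell$ is impossible for rational weights, even if all weights are at least 1. Given a graph $G$ on $n$ vertices, give each vertex the weight $1+1/n$ and attach to it a pendant vertex of weight 1. The new graph has optimum $n+vc(G)/n$ and LP optimum at least $n$. Deciding the optimum is thus NP-hard already for $\ell\le1$.

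**Remark 3.** The classes in Theorem 3 cannot all be singletons. A graph of $k$ disjoint edges has gap zero and $2^k$ minimum covers. Counting the solutions of a 2-CNF formula is #P-hard, so the theorem does not provide a counting kernel.

## 6. Concluding remarks

For integer weights, all minimum vertex covers can be recovered from a kernel whose size depends only on the LP gap and whose weight is below $2k$ by a power of $k$. Unlike the strong crown kernel, it is in general not an induced subgraph of the input.

Three questions remain. The first is whether the exponent 3 can be reached with nonempty classes. The second is whether a similar kernel exists for all covers of weight at most $k$, including those that are not minimum. The third is whether the coefficient 2 can be lowered. The gap is not the only restriction on that side: by Dell and van Melkebeek [4], no kernel has $O(k^{2-\varepsilon})$ edges unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
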